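# Minimax Aggregation of Power-Law Gradients over Energy-Limited Fading Uplinks: Phase Transitions at α = 3/4 and α = 1

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular federated learning, $N$ vehicles upload gradients in $\mathbb R^I$ whose sorted magnitudes decay as $i^{-\alpha}$, with $\alpha>1/2$. Progressive gradient transmission (FedPGT) delivers about $k$ entries per vehicle over exclusive resource blocks. Its worst-case per-round aggregation error has order $k^{-(2\alpha-1)}$ for every $N$. We ask how far any protocol can reduce this error with the same energy and bandwidth. We assume equal energy budgets, i.i.d. fading no more severe than Rayleigh, at least two channel uses per vehicle, and $k$ between a large constant and $I^{1-\varepsilon}/N^2$. On an energy-limited uplink with a fixed positive level of phase alignment, the optimal reduction factor has order $N^{-\min\{1,4\alpha-2\}}$, times $\ln^{3/2}N$ at $\alpha=3/4$. With exclusive resource blocks, or without phase alignment, it has order $N^{-\min\{1,2\alpha-1\}}$, times $\ln^2N$ at $\alpha=1$, at every signal-to-noise ratio (SNR). The lower bounds allow arbitrary codes and full feedback. A hybrid digital–analog scheme attains them without feedback. For general SNR and alignment, our bounds differ by a factor $O(\ln^{2\alpha-1}N)$.

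## I. Introduction

Vehicular federated learning (VFL) trains a model on data that remain on board. In each round, a roadside unit (RSU) estimates the average of the vehicles' gradients. Energy and bandwidth rarely suffice to upload these gradients in full, and mobility makes the channel difficult to predict.

Yan, Chen, Sun, Zhou and Niu [1] address this problem with FedPGT. They bound the sorted gradient magnitudes by $Ci^{-\alpha}$ and let each vehicle send entries in decreasing order over exclusive resource blocks (RBs). Delivering $k$ entries per vehicle leaves a term of order $C^2k^{-(2\alpha-1)}$ in their convergence bound. Their scheduler targets this term under per-vehicle energy budgets.

The RSU, however, needs only the average. Two effects could therefore make the error fall with $N$. An entry held by few vehicles has little weight in the average. An entry held by many vehicles is cheap to deliver, because their signals can add coherently. The vehicles do not know which case they face, and mobility weakens the second effect.

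In this paper, we quantify the best guarantee that these effects permit. All results concern the symmetric model of Section III, under the size conditions in Assumption 1. Our contributions are the following.

- We prove a lower bound on the per-round error of every protocol, including nonlinear codes with feedback. It rests on an information–energy inequality for messages shared by nested groups of vehicles.
- We give a scheme that rounds large entries randomly and sends them digitally, superposes sketches of intermediate entries, and discards the rest.
- On energy-limited uplinks, the bounds match up to constants for every $\alpha>1/2$ and every level of phase alignment. For fixed positive alignment, the error can be reduced by a factor of order $N$ if and only if $\alpha>3/4$. With exclusive RBs, the condition is $\alpha>1$.
- For exclusive RBs, the bounds match at every SNR. For unrestricted protocols, a logarithmic gap remains in one intermediate SNR range.

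Section II discusses earlier work, and Section III gives the model. Section IV formulates the problem and states the lower bound. Section V presents the scheme, Section VI compares the bounds, and Section VII concludes.

## II. Related Work

### A. Aggregation over Wireless Channels

Computation through signal superposition was studied by Nazer and Gastpar [2]. Amiri and Gündüz [3] apply it to learning by sparsifying gradients and transmitting random projections. Count sketches [4] are used for wireless federated learning in [5]. Our analog stage builds on these ideas.

The closest lower bounds are those of Lee, Barnes and Özgür [6]. They determine, within a logarithmic factor, the minimax risk of Gaussian and Bernoulli mean estimation over a Gaussian multiple-access channel. The authors of [7], [8] bound the convergence rate of over-the-air convex optimization. These rates are polynomial in the dimension and do not exploit power-law decay. The converse in [6] uses the total capacity of the channel. In our setting, the hardest inputs can be shared by groups of intermediate size, so we need a bound that distinguishes group sizes.

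Multiple access with common messages goes back to Slepian and Wolf [9]. Feedback can correlate otherwise independent transmitters [10]. We control this effect through the identity of Guo, Shamai and Verdú [11].

### B. Sparsification and Mean Estimation

Unbiased rounding and sparsification appear in [12], [13], and random sparsification yields communication logarithmic in the dimension in [14]. Our digital stage uses the same principle, implemented by systematic sampling [15]. Sparsity-dependent communication bounds are developed in [16], [17]. These works count bits on noiseless links, where coherent combining plays no role. Our analog decoder uses soft thresholding [18].

To our knowledge, the threshold $\alpha=3/4$ and the dependence of the minimax error on phase alignment are new.

## III. System Model

### A. Gradient Model

Fix $\alpha>1/2$ and write $p=2\alpha-1$.

**Definition 1 (Compressible gradients [1]).** The set $\mathcal G$ consists of the vectors in $\mathbb R^I$ whose $i$-th largest magnitude is at most $Ci^{-\alpha}$ for every $i$.

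Each of $N\ge2$ vehicles holds an arbitrary $\boldsymbol g_n\in\mathcal G$. The parameters $C$ and $\alpha$ are known. The RSU estimates $\bar{\boldsymbol g}=N^{-1}\sum_n\boldsymbol g_n$.

### B. Communication Model

A round contains $W$ complex channel uses:
$$y_t=\sum_{n=1}^N h_{n,t}x_{n,t}+z_t,\qquad t=1,\dots,W.$$
The noises are i.i.d. $\mathcal{CN}(0,1)$. The fading coefficients are i.i.d., are independent of the noises, and satisfy
$$\mathbb Eh=\rho\in[0,1],\qquad \mathbb E|h|^2=1,\qquad \mathbb Ee^{-s|h|^2}\le\frac1{1+s}\quad(s\ge0).\tag{1}$$
The last condition says that fading is no more severe than Rayleigh. It holds for Rayleigh magnitudes and for $|h|=1$.

The parameter $\rho$ measures phase alignment. For example, suppose that a vehicle cancels the phase of a jointly Gaussian prediction of its Rayleigh coefficient. If the prediction has correlation $\varrho\geq0$ with the coefficient, then $\rho=\varrho\sqrt\pi/2$. Outdated predictions thus reduce $\rho$.

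**Definition 2 (Protocol).** All parties share a random variable $U$, independent of the gradients and the channel. The symbol $x_{n,t}$ is any function of $\boldsymbol g_n$, $U$, and all outputs and fading coefficients before time $t$. For every input and every vehicle,
$$\mathbb E\sum_t|x_{n,t}|^2\le E.$$
The RSU computes $\hat{\boldsymbol g}$ from $Y$, which comprises $U$, all outputs and all fading coefficients. A protocol is *orthogonal* if at most one vehicle transmits in each channel use.

Exclusive RB allocation is orthogonal.

### C. Resource Parameters

Define the total SNR and the entry budgets by
$$S=\frac{NE}{W},\qquad k_E=\frac{E}{\ln I},\qquad k_W=\frac{W\ln(2+S)}{N\ln I},\qquad k=\min\{k_E,k_W\}.$$
Considering $S\le1$ and $S>1$ separately gives
$$\frac k2\le\frac{W\ln(1+S)}{N\ln I}\le k.\tag{2}$$
Thus $k$ is, up to constants, the number of indexed entries that an equal share of the channel carries.

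*Assumption 1:* For a fixed $\varepsilon\in(0,1)$ and a sufficiently large constant $k_0(\alpha,\varepsilon)$,
$$W\ge2N,\qquad k_0\le k\le I^{1-\varepsilon}/N^2.$$

This assumption is in force throughout. It implies that $I$ is large. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $\varepsilon$, unless $\rho$ is explicitly fixed.

## IV. Problem Formulation and Lower Bound

### A. Problem Formulation

We study the minimax aggregation error
$$D^*=\inf_{\text{protocols}}\ \sup_{\boldsymbol g_1,\dots,\boldsymbol g_N\in\mathcal G}\mathbb E\|\hat{\boldsymbol g}-\bar{\boldsymbol g}\|^2.$$
Restricting the infimum to orthogonal protocols defines $D^*_\perp$.

This error is the communication term in the convergence analysis of [1]. Let the loss $F$ be $L$-smooth, and suppose that $\mathbb E\|\bar{\boldsymbol g}-\nabla F\|^2\le(\sigma^2+\delta^2)/N$ in each round. For $\eta\le1/L$,
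$$F(\boldsymbol w-\eta\hat{\boldsymbol g})\le F(\boldsymbol w)-\tfrac\eta2\|\nabla F(\boldsymbol w)\|^2+\tfrac\eta2\|\hat{\boldsymbol g}-\nabla F(\boldsymbol w)\|^2.$$
Hence $R$ rounds of a protocol with error $D$ give
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(\boldsymbol w^{(r)})\|^2\le\frac{2(F(\boldsymbol w^{(0)})-\inf F)}{\eta R}+\frac{2(\sigma^2+\delta^2)}N+2D.\tag{3}$$

Lemma 1 of [1] gives $D\lesssim C^2k^{-p}$ when each vehicle delivers order $k$ entries. Each entry costs FedPGT more than $\ln I$ nats. By Jensen's inequality and (2), its expected number of entries per vehicle is therefore at most $k$. No schedule can improve the resulting order.

**Proposition 1.** *Suppose that the RSU averages the $k_n$ largest entries of each vehicle $n$, where $\mathbb E\sum_nk_n\le Nk$. Then the worst-case error is $\gtrsim C^2k^{-p}$.*

*Proof:* Give every vehicle the vector $(Ci^{-\alpha})_{i\le I}$. For $i\ge2k$, the expected fraction of vehicles that deliver coordinate $i$ is at most $1/2$. The squared bias is therefore at least $\frac{C^2}4\sum_{2k\le i\le I}i^{-2\alpha}\gtrsim C^2k^{-p}$. ∎

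### B. The Reduction Factor

Let $J=\lfloor\log_2N\rfloor$. For $0\le j\le J$, put $m_j=2^j$ and $\Gamma_j=1+\rho^2m_j$. Let $j^*$ be the largest $j\le J$ with $\rho^2m_j\le1$. Define
$$\Sigma_\rho=\sum_{j=0}^J\left(m_j^{1-p}\Gamma_j^{-p}\right)^{1/(2\alpha)},\qquad \Phi_\rho=\frac{\Sigma_\rho^{2\alpha}}N.$$

To interpret these quantities, divide the vehicles into groups of size $m$. Give each group a common gradient, with disjoint supports across groups. A group has enough energy to deliver about $k_Em(1+\rho^2m)$ entries. This suggests an error of $k_E^{-p}m^{1-p}(1+\rho^2m)^{-p}/N$. The factor $\Phi_\rho$ combines all group sizes, which compete for the same energy.

Both bounds use the following thresholds. For $\kappa>0$, set
$$\lambda=(\Sigma_\rho/\kappa)^\alpha,\qquad a_j(\rho,\kappa)=\frac{\lambda}{m_j\sqrt{\Gamma_j}}.$$

**Lemma 1 (Reduction factor).** *With $a_j=a_j(\rho,\kappa)$ and $r_j=a_j^{-1/\alpha}$,*
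$$2\le\frac{a_{j-1}}{a_j}\le3,\qquad \sum_j\frac{r_j}{m_j\Gamma_j}=\kappa,\qquad \sum_j\frac{m_jr_ja_j^2}N=\frac{\lambda^2\kappa}N=\Phi_\rho\kappa^{-p}.\tag{4}$$
*Moreover,*
$$\Phi_\rho\le\Phi_0\le(1+\rho^2N)^p\Phi_\rho.\tag{5}$$
*Let $\mu=\min\{N,\rho^{-2}\}$, with $\mu=N$ when $\rho=0$. Then*
$$\Phi_\rho\asymp\begin{cases}(\mu/N^2)^{2\alpha-1},&1/2<\alpha<3/4,\\ \mu^{1/2}\ln^{3/2}(eN/\mu)/N,&\alpha=3/4,\\ \mu^{2-2\alpha}/N,&3/4<\alpha<1,\\ \ln^2(e\mu)/N,&\alpha=1,\\ 1/N,&\alpha>1.\end{cases}\tag{6}$$

*Proof:* See Appendix A. ∎

### C. Lower Bound

A *group of level $j$* is a set $\{(i-1)m_j+1,\dots,im_j\}$ contained in $\{1,\dots,N\}$. Any two groups are nested or disjoint.

A *nested input* assigns independent, finitely valued messages $\theta_G$ to the groups. Each gradient $\boldsymbol g_n\in\mathcal G$ is a function of the messages of the groups that contain $n$. Write $\mathrm{MI}$ for mutual information in nats, and put
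$$M_j=\sum_{G\text{ of level }j}\mathrm{MI}(\theta_G;Y).$$

**Lemma 2 (Information–energy inequality).** *For every protocol and every nested input,*
$$\sum_j\frac{M_j}{1+\rho^2m_j}\le8NE,\tag{7}$$
$$\sum_jM_j\le W\ln\big(1+(1+\rho^2N)S\big).\tag{8}$$
*For an orthogonal protocol, the right side of (8) can be replaced by $W\ln(1+S)$.*

*Proof:* See Appendix B. ∎

Inequality (7) charges all levels to one energy budget, even with feedback. A separate bound for each level would miss the logarithms in (6).

Define
$$\Xi=\frac{\ln(2+(1+\rho^2N)S)}{\ln(2+S)},\qquad\text{so that}\qquad 1\le\Xi\le1+\frac{\ln(1+\rho^2N)}{\ln(2+S)}.\tag{9}$$

**Theorem 1 (Lower bound).** *Under (1) and Assumption 1,*
$$D^*\gtrsim C^2\left(\Phi_\rho k_E^{-p}+\Phi_0(\Xi k_W)^{-p}\right),\qquad D^*_\perp\gtrsim C^2\Phi_0k^{-p}.$$

*Proof:* See Appendix C. ∎

**Remark 1.** The theorem also constrains the multi-antenna channel of [1]. Consider $N_{\rm a}$ receive antennas and any fading process independent of the gradients, even one known in advance. Let $E$ bound each vehicle's expected *received* energy. Include the fading in $U$, and send the components of $\boldsymbol h_{n,t}x_{n,t}$ over $N_{\rm a}$ uses of the channel $h\equiv1$. This simulates the protocol and preserves orthogonality. Theorem 1 thus applies with $\rho=1$ and $N_{\rm a}W$ channel uses, provided that these parameters satisfy Assumption 1.

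## V. Hybrid Gradient Transmission Scheme

We scale the gradients so that $C=1$, and first describe the scheme for $S\le1$.

### A. Splitting the Gradient

Put $c=10^{-3}/(\alpha+2)$ and
$$a_j=\max\{a_j(\rho,ck_E),\,a_j(0,ck_W)\},\qquad r_j=a_j^{-1/\alpha},\qquad\tau_j=\frac{m_ja_j}N.\tag{10}$$
A gradient has at most $r_j$ entries of magnitude at least $a_j$. Each vehicle divides its entries as follows.

- The *head* contains the magnitudes above $a_{j^*}$.
- *Band $j$*, for $j^*<j\le J$, contains the magnitudes in $(a_j,a_{j-1}]$.
- The *tail* contains the remaining entries and is discarded.

### B. Digital Transmission of the Head

For a head $\boldsymbol v$, let $f_i$ be the fractional part of $|v_i|/a_0$. The vehicle places half-open intervals of lengths $f_i$ end to end and draws $\xi$ uniformly from $[0,1)$. It rounds $|v_i|/a_0$ up if the $i$-th interval meets $\xi+\mathbb Z$, and down otherwise. Restoring the signs and the factor $a_0$ gives an unbiased estimate of $\boldsymbol v$. Different vehicles round independently.

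Each vehicle sends its rounded head over $w=\lfloor W/(2N)\rfloor$ exclusive channel uses. The codebook has i.i.d. $\mathcal{CN}(0,S)$ symbols generated from $U$. The RSU decodes by maximum likelihood.

### C. Analog Transmission of the Bands

Band $j$ belongs to *layer* $\ell\in\mathbb Z$ if $2^{\ell-1}<\tau_j\le2^\ell$. For a layer containing at least one band, let $\boldsymbol u_n$ be the part of $\boldsymbol g_n$ in its bands. Set
$$\tau=2^\ell,\qquad A_\ell=3\sum_{j\text{ in layer }\ell}r_ja_j,\qquad K_\ell=\lceil A_\ell/\tau\rceil.$$

Let $\Lambda$ be the least odd integer that is at least $8(p+3)\ln I$. The following step is repeated $\Lambda$ times, with fresh randomness and channel uses. The parties draw a uniform map $\pi:\{1,\dots,I\}\to\{1,\dots,K_\ell\}$ and independent uniform signs $\varsigma_i$. In the channel use for bucket $b$, every vehicle $n$ sends
$$\frac1{\rho N\tau}\sum_{i:\pi(i)=b}\varsigma_iu_{n,i}.$$
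The RSU records $\tau\varsigma_i\operatorname{Re}y_{\pi(i)}$ for each coordinate $i$.

It then takes the median of the $\Lambda$ records for each coordinate and applies the soft threshold $x\mapsto\operatorname{sgn}(x)(|x|-16\tau)_+$.

### D. The Overall Procedure

The RSU adds the average decoded head to the estimates of all layers. It projects the sum onto the centered ball of radius $\sqrt{1+1/p}$, which contains $\mathcal G$ and hence $\bar{\boldsymbol g}$.

The *orthogonal version* computes $j^*$ and (10) with $\rho$ replaced by $0$. It has no bands and is defined at every SNR. We use it whenever $S>1$.

**Theorem 2 (Upper bound).** *Under (1) and Assumption 1, these schemes meet the energy and bandwidth constraints without feedback, and give*
$$D^*\lesssim C^2\left(\Phi_\rho k_E^{-p}+\Phi_0k_W^{-p}\right),\qquad D^*_\perp\lesssim C^2\Phi_0k^{-p}.$$

*Proof:* See Appendix D. ∎

## VI. Comparison of the Bounds

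We call the uplink *energy-limited* if $(1+\rho^2N)S\le1$.

**Corollary 1 (Minimax error).** *Under (1) and Assumption 1, the following hold.*

1. *On an energy-limited uplink, $D^*\asymp C^2\Phi_\rho k^{-p}$.*
2. *If $\rho^2N\le1+S$, then $D^*\asymp C^2\Phi_0k^{-p}$.*
3. *At every SNR, $D^*_\perp\asymp C^2\Phi_0k^{-p}$, and the two bounds on $D^*$ differ by a factor $O(\ln^pN)$.*

*Proof:* In case 1, $k_W\ge(1+\rho^2N)k_E\ln2$. Hence $k\asymp k_E$, and (5) shows that the energy term dominates up to a constant. In case 2, (9) gives $\Xi\le2$. If $S\le1$, then $\Phi_\rho\asymp\Phi_0$ by (5). If $S>1$, then $k\asymp k_W$. Case 3 follows from the theorems and (9). ∎

Table I gives the resulting orders.

**Table I. Worst-case error divided by $C^2k^{-(2\alpha-1)}$ on an energy-limited uplink**

| Exponent | Top-$k$ averaging | Best orthogonal protocol | Best protocol, fixed $\rho>0$ |
|---|---|---|---|
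| $1/2<\alpha<3/4$ | $1$ | $N^{1-2\alpha}$ | $N^{2-4\alpha}$ |
| $\alpha=3/4$ | $1$ | $N^{-1/2}$ | $N^{-1}\ln^{3/2}N$ |
| $3/4<\alpha<1$ | $1$ | $N^{1-2\alpha}$ | $N^{-1}$ |
| $\alpha=1$ | $1$ | $N^{-1}\ln^2N$ | $N^{-1}$ |
| $\alpha>1$ | $1$ | $N^{-1}$ | $N^{-1}$ |

**Remark 2.** In the setting of Table I, exclusive RBs lose a power of $N$ precisely when $\alpha<1$. The loss is largest at $\alpha=3/4$, where it has order $\sqrt N/\ln^{3/2}N$. By contrast, they are order-optimal for every $\alpha$ once $S\ge\rho^2N-1$.

**Remark 3.** Formula (6) quantifies the cost of outdated phase information on energy-limited uplinks. As $\rho$ falls from $1$ to $N^{-1/2}$, the error grows as $\rho^{-(4\alpha-2)}$ for $\alpha<3/4$, and as $\rho^{-4(1-\alpha)}$ for $3/4<\alpha<1$. In the latter range, the dominant groups have about $\rho^{-2}$ vehicles. Below $\rho=N^{-1/2}$, superposition improves the error by at most a constant factor.

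## VII. Conclusion

We determined, up to constants, how far the aggregation error of FedPGT can be reduced on a symmetric energy-limited uplink under Assumption 1. A reduction by a factor of order $N$ requires $\alpha>1$ with exclusive RBs. With superposition and fixed positive phase alignment, $\alpha>3/4$ is necessary and sufficient.

The results have three main limitations. First, the gap $\Xi^p$ remains open for $(1+\rho^2N)^{-1}<S<\rho^2N-1$. Second, the scheme needs the budgets at the start of the round, and its constants are not optimized. Third, the lower bound concerns the worst-case per-round term in (3). It does not exclude further gains from similarity between gradients or from averaging across rounds.

## Appendix A: Proof of Lemma 1

We have $a_{j-1}/a_j=2\sqrt{\Gamma_j/\Gamma_{j-1}}\in[2,2\sqrt2]$. Substitution gives
$$\frac{r_j}{m_j\Gamma_j}=\frac\kappa{\Sigma_\rho}\left(m_j^{1-p}\Gamma_j^{-p}\right)^{1/(2\alpha)},\qquad m_jr_ja_j^2=\lambda^2\frac{r_j}{m_j\Gamma_j}.$$
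Summing proves (4). Inequality (5) follows from $1\le\Gamma_j\le1+\rho^2N$.

The quantity $m_j^{1-p}\Gamma_j^{-p}$ is within a factor $2^p$ of $m_j^{2-2\alpha}$ when $m_j\le\mu$, and of $\mu^pm_j^{3-4\alpha}$ when $m_j>\mu$. Thus $\Sigma_\rho$ is comparable to the sum of two geometric progressions.

The dominant term has $m_j\asymp N$ if $\alpha<3/4$, has $m_j\asymp\mu$ if $3/4<\alpha<1$, and has $m_j=1$ if $\alpha>1$. At $\alpha=3/4$, the second progression is constant and $\Sigma_\rho\asymp\mu^{1/3}\ln(eN/\mu)$. At $\alpha=1$, the first is constant and $\Sigma_\rho\asymp\ln(e\mu)$. This proves (6). ∎

## Appendix B: Proof of Lemma 2

For a set $G$ of vehicles, write $X_{G,t}=\sum_{n\in G}h_{n,t}x_{n,t}$. Let $X_t$ be this sum over all vehicles. The current fading is independent of the current symbols, so
$$\mathbb E|X_{G,t}|^2=\rho^2\mathbb E\Big|\sum_{n\in G}x_{n,t}\Big|^2+(1-\rho^2)\sum_{n\in G}\mathbb E|x_{n,t}|^2\le(1+\rho^2|G|)\sum_{n\in G}\mathbb E|x_{n,t}|^2.\tag{11}$$
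For an orthogonal protocol, the factor $1+\rho^2|G|$ can be replaced by $1$.

Let $\mathcal P_t$ comprise $U$, the outputs before time $t$, and the fading up to and including time $t$. New fading is independent of the messages and the past. Hence, for any collections $\mathcal A,\mathcal B$ of messages,
$$\mathrm{MI}(\mathcal A;Y\mid\mathcal B)=\sum_t\mathrm{MI}(\mathcal A;y_t\mid\mathcal B,\mathcal P_t).\tag{12}$$

We use two consequences of the independence of the messages. The sum of the informations about individual messages is at most the information about their collection. Also, conditioning on other messages cannot decrease the information about a collection.

*Total information.* By (12) and the Gaussian maximum-entropy bound,
$$\sum_jM_j\le\sum_t\ln(1+\mathbb E|X_t|^2).$$
Jensen's inequality and (11) prove (8) and its orthogonal version.

*Levels $j\le j^*$.* Let $O_G$ comprise the messages of all groups that are not subsets of $G$. The pair $(O_G,\mathcal P_t)$ determines $X_t-X_{G,t}$. For a group $G$ of level at most $j^*$, it follows that
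$$\sum_{G'\subseteq G}\mathrm{MI}(\theta_{G'};Y)\le\mathrm{MI}\big((\theta_{G'})_{G'\subseteq G};Y\mid O_G\big)\le\sum_t\ln(1+\mathbb E|X_{G,t}|^2)\le2|G|E.$$
The maximal such groups are disjoint. Summing over them gives
$$\sum_{j\le j^*}M_j\le2NE.\tag{13}$$

*Levels $j>j^*$.* We use the conditional, complex form of the identity in [11]. If $\mathbb E|X|^2<\infty$ and $z\sim\mathcal{CN}(0,1)$ is independent of $(X,\mathcal V)$, then
$$\mathrm{MI}(X;X+z\mid\mathcal V)=\int_0^1\mathbb E\big|X-\mathbb E[X\mid\mathcal V,\sqrt sX+z]\big|^2ds.\tag{14}$$

Fix $t$ and $s$, and define
$$\mathcal F_G^-=\sigma(O_G,\mathcal P_t,\sqrt sX_t+z_t),\qquad\mathcal F_G^+=\mathcal F_G^-\vee\sigma(\theta_G).$$
The operator $\Delta_G=\mathbb E[\,\cdot\mid\mathcal F_G^+]-\mathbb E[\,\cdot\mid\mathcal F_G^-]$ is an orthogonal projection in $L^2$.

Given $X_t$, the output $y_t$ is independent of the messages and $\mathcal P_t$. The chain rule, (14) and the Pythagorean identity therefore give
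$$\begin{aligned}\mathrm{MI}(\theta_G;y_t\mid O_G,\mathcal P_t)&=\mathrm{MI}(X_t;y_t\mid O_G,\mathcal P_t)-\mathrm{MI}(X_t;y_t\mid\theta_G,O_G,\mathcal P_t)\\&=\int_0^1\mathbb E|\Delta_GX_t|^2ds.\end{aligned}\tag{15}$$

The projection $\Delta_G$ annihilates $X_t-X_{G,t}$. Write
$$X_{G,t}=\rho\sum_{n\in G}x_{n,t}+\sum_{n\in G}(h_{n,t}-\rho)x_{n,t}.$$
Apply Cauchy–Schwarz to the projection of the first sum, and use that $\Delta_G$ is a contraction for the second. For $G$ of level $j$, this gives
$$\frac{\mathbb E|\Delta_GX_t|^2}{\Gamma_j}\le2\sum_{n\in G}\mathbb E|\Delta_Gx_{n,t}|^2+\frac2{\Gamma_j}\sum_{n\in G}\mathbb E|x_{n,t}|^2.\tag{16}$$

If $G'\subsetneq G$, then $O_{G'}$ contains both $O_G$ and $\theta_G$. Hence $\mathcal F_G^+\subseteq\mathcal F_{G'}^-$. The projections of the groups containing a given vehicle are therefore mutually orthogonal, and
$$\sum_{G\ni n}\mathbb E|\Delta_Gx_{n,t}|^2\le\mathbb E|x_{n,t}|^2.$$
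Also, $\sum_{j>j^*}\Gamma_j^{-1}\le2$. The sum of (16) over all groups of level above $j^*$ is thus at most $6\sum_n\mathbb E|x_{n,t}|^2$.

Integrate over $s$ and sum over $t$. By (12), (15) and $\mathrm{MI}(\theta_G;Y)\le\mathrm{MI}(\theta_G;Y\mid O_G)$, we obtain
$$\sum_{j>j^*}M_j/\Gamma_j\le6NE.$$
Together with (13), this proves (7). ∎

## Appendix C: Proof of Theorem 1

Take $C=1$. We first convert an information bound into an error bound.

**Lemma 3.** *Let $\rho'\in[0,1]$ and $B\ge1$ satisfy $(1+\rho'^2N)B\le8(1+N)\Xi k$. Suppose that a protocol satisfies*
$$\sum_j\frac{M_j}{1+\rho'^2m_j}\le NB\ln I$$
*for every nested input. Then its worst-case error is $\gtrsim\Phi_{\rho'}B^{-p}$.*

*Proof:* Put $\beta=1-2^{-1/\alpha}$ and $\kappa=20B/(\beta\varepsilon)$. In this proof, $\Gamma_j,\lambda,a_j,r_j$ are those of Lemma 1 for $(\rho',\kappa)$. With $r_{-1}=0$, set $s_j=\lfloor r_j\rfloor-\lfloor r_{j-1}\rfloor$. By (4),
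$$\max\{0,\beta r_j-1\}\le s_j\le r_j.$$

Assign $s_j$ blocks of $Q=\lceil I^{\varepsilon/2}\rceil$ coordinates to every group of level $j$. By (4), (9) and Assumption 1, the total number of blocks is at most
$$N\sum_j r_j/m_j\le N(1+\rho'^2N)\kappa\lesssim I^{1-\varepsilon}\ln I.$$
For $k_0$ large, the blocks can therefore be chosen disjoint, and $Q\ge4$.

Choose one position in each block, uniformly and independently. The message $\theta_G$ lists the positions in the blocks of $G$. If $G$ has level $j$, every vehicle in $G$ has value $a_j$ at these positions. All other entries are zero.

A vehicle has at most $\lfloor r_j\rfloor$ entries of value at least $a_j$. An entry of value $a_j$ thus has rank $i\le r_j$, so $a_j\le i^{-\alpha}$. Every gradient belongs to $\mathcal G$.

On a block of level $j$, the average is a standard basis vector multiplied by $m_ja_j/N=\lambda/(N\sqrt{\Gamma_j})$. Guess the position by choosing the candidate nearest to $\hat{\boldsymbol g}$ on that block. A wrong guess implies a squared error of at least $\lambda^2/(2N^2\Gamma_j)$ there. By Fano's inequality, its probability is at least
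$$\frac12-\frac{\mathrm{MI}(\text{position};Y)}{\ln Q}.$$

Level $j$ has at least $Ns_j/(2m_j)$ blocks. The informations about their positions sum to at most $M_j$. Using (4) and $\sum_j(m_j\Gamma_j)^{-1}\le2$, we obtain
$$\begin{aligned}\mathbb E\|\hat{\boldsymbol g}-\bar{\boldsymbol g}\|^2&\ge\frac{\lambda^2}{2N^2}\sum_j\frac1{\Gamma_j}\left(\frac{Ns_j}{4m_j}-\frac{M_j}{\ln Q}\right)\\&\ge\frac{\lambda^2}{2N}\left(\frac{\beta\kappa-2}4-\frac{2B}\varepsilon\right)\ge\frac{\beta\lambda^2\kappa}{16N}=\frac\beta{16}\Phi_{\rho'}\kappa^{-p}.\end{aligned}$$
The worst-case error is at least this average. ∎

For $D^*$, it suffices to prove the larger of the two terms in Theorem 1.

- If the energy term is larger, (5) gives $k_E\le\Xi k_W$, and hence $k_E\le\Xi k$. By (7), Lemma 3 applies with $(\rho',B)=(\rho,8k_E)$.
- Otherwise, (5) gives $\Xi k_W\le(1+N)k_E$, and hence $\Xi k_W\le(1+N)\Xi k$. By (8), Lemma 3 applies with $(\rho',B)=(0,\Xi k_W)$.

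For orthogonal protocols, Lemma 2 and (2) allow $(\rho',B)=(0,k)$. ∎

## Appendix D: Proof of Theorem 2

Take $C=1$, and first let $S\le1$. Put
$$D_0=c^{-p}\left(\Phi_\rho k_E^{-p}+\Phi_0k_W^{-p}\right).$$
The maximum in (10) preserves $2\le a_{j-1}/a_j\le3$. The number $r_j$ is the smaller of its two candidate values, while $r_ja_j^2$ is the larger. Hence (4) gives
$$\sum_j\frac{r_j}{m_j\Gamma_j}\le ck_E,\qquad\sum_j\frac{r_j}{m_j}\le ck_W,\qquad\sum_j\tau_jr_ja_j\le D_0.\tag{17}$$

The term $j=0$ shows that $\Phi_\rho\ge2^{-p}/N$, so $D_0\gtrsim I^{-p-1}$. The final projection never increases the error, and it bounds the squared error by $4(1+1/p)$. Failure events of probability $O(I^{-p-1})$ therefore contribute $O(D_0)$.

*1) Tail.* Each tail has squared norm at most
$$\int_0^\infty\min\{a_J^2,x^{-2\alpha}\}\,dx=(1+1/p)r_Ja_J^2\le2(1+1/p)D_0,$$
because $\tau_J\ge a_J/2$. By convexity, the average tail satisfies the same bound.

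*2) Rounding of the head.* For a head $\boldsymbol v$, let $\nu=\sum_i\min\{1,|v_i|/a_0\}$. We have $a_{j-1}/a_0\le2/m_j$, and $\Gamma_j\le2$ for $j\le j^*$. Hence
$$\nu\le r_0+\sum_{j=1}^{j^*}\frac{r_ja_{j-1}}{a_0}\le2\sum_{j\le j^*}\frac{r_j}{m_j}\le4ck.$$
At most $\nu$ entries have magnitude at least $a_0$, and at most $\sum_if_i+1\le\nu+1$ entries are rounded up. The rounded head thus has at most $8ck+1$ nonzero entries.

Its total variance is at most $a_0^2\nu$. The rounding errors are centered and independent across vehicles. Since $a_0=N\tau_0$ and $\tau_0^2\le2\tau_j^2$ for $j\le j^*$, their average has mean squared norm at most
$$2N\tau_0^2\sum_{j\le j^*}\frac{r_j}{m_j}\le4\sum_{j\le j^*}\tau_jr_ja_j\le4D_0.$$

*3) Decoding of the head.* This stage uses at most $W/2$ channel uses. Each vehicle spends expected energy $wS\le E/2$.

We have $1/a_0=r_0^\alpha\le(2ck)^\alpha\le I^\alpha$. An index and a rounded value therefore have at most $I^{\alpha+2}$ combinations. The number of possible messages is at most
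$$I^{(\alpha+2)(8ck+1)}\le I^{k/64+\alpha+2}.$$

Given the fading and two codewords, the pairwise error probability is at most $\exp(-\sum_t|h_t|^2|x_t-x_t'|^2/4)$. The variable $|x_t-x'_t|^2$ is exponential with mean $2S$. With $q=S/2$, condition (1) bounds the expectation of each factor by
$$\int_0^\infty\frac{e^{-u}}{1+qu}\,du=\frac1q\int_0^\infty e^{-u}\ln(1+qu)\,du\le\frac{\ln(1+q)}q\le(1+q)^{-1/2}.$$
Here we used integration by parts, Jensen's inequality, and $\ln(1+q)\le q/\sqrt{1+q}$.

Since $w\ge W/(4N)$ and $\ln(1+S/2)\ge\frac12\ln(1+S)$, inequality (2) bounds the pairwise error by $I^{-k/32}$. The probability that any head is decoded incorrectly is at most $NI^{\alpha+2-k/64}$. This is at most $I^{-p-1}$ for $k_0$ large.

*4) Resources of the analog stage.* In layer $\ell$,
$$\|\boldsymbol u_n\|_1\le A_\ell,\qquad\|\boldsymbol u_n\|^2\le V_\ell:=9\sum_{j\text{ in layer }\ell}r_ja_j^2.$$
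Each of its bands satisfies $N\tau\ge m_ja_j$ and $\Gamma_j\le2\rho^2m_j$. Also, $\Lambda\le9(p+3)\ln I$, which gives $36c\Lambda\le\ln I$. By (17), each vehicle's expected energy is at most
$$\Lambda\sum_\ell\frac{V_\ell}{(\rho N2^\ell)^2}\le18\Lambda\sum_{j>j^*}\frac{r_j}{m_j\Gamma_j}\le18c\Lambda k_E\le\frac E2.$$

There are at most $J\le N$ layers, and $ck_W\ge1$ for $k_0$ large. Using $S\le1$, the number of channel uses is
$$\Lambda\sum_\ell K_\ell\le\Lambda N(3ck_W+1)\le\frac{4c\Lambda W\ln3}{\ln I}\le\frac W2.$$

*5) Error in one layer.* Let $\bar{\boldsymbol u}=N^{-1}\sum_n\boldsymbol u_n$ and $\omega_i^2=\sum_nu_{n,i}^2/(\rho N)^2$. Since $\rho^2m_j>1$ for every band,
$$\|\boldsymbol\omega\|^2\le\frac{V_\ell}{\rho^2N}=9\sum_{j\text{ in layer }\ell}\frac{\tau_jr_ja_j}{\rho^2m_j}\le3\tau A_\ell.\tag{18}$$

One record for coordinate $i$ differs from $\bar u_i$ by three terms.

- Hash collisions contribute a term of expected magnitude at most $\|\bar{\boldsymbol u}\|_1/K_\ell\le\tau$.
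- The deviations $h_{n,t}-\rho$ are independent and centered. They contribute a term of second moment at most $\omega_i^2+V_\ell/(\rho^2NK_\ell)\le\omega_i^2+3\tau^2$.
- Receiver noise contributes a term of expected magnitude at most $\tau$.

The expected absolute error is therefore at most $4\tau+\omega_i$. By Markov's inequality, the error exceeds $16\tau+4\omega_i$ with probability at most $1/4$. By Hoeffding's inequality, the error of the median exceeds this value with probability at most $e^{-\Lambda/8}\le I^{-p-3}$. A union bound over coordinates and layers gives a failure probability of at most $I^{-p-1}$.

If $|x-\bar u_i|\le16\tau$, the soft threshold of $x$ lies between $0$ and $\bar u_i$ and is within $32\tau$ of $\bar u_i$. The soft threshold is also 1-Lipschitz. Outside the failure event, the error in coordinate $i$ of layer $\ell$ is thus at most
$$e_i^{(\ell)}+4\omega_i^{(\ell)},\qquad e_i^{(\ell)}=\min\{|\bar u_i|,32\cdot2^\ell\}.$$

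*6) Combining the layers.* Different layers can affect the same coordinate, so we retain the cross terms. By (17),
$$\Big\|\sum_\ell\boldsymbol e^{(\ell)}\Big\|^2\le2\sum_\ell\|\boldsymbol e^{(\ell)}\|_1\sum_{\ell'\le\ell}\|\boldsymbol e^{(\ell')}\|_\infty\le128\sum_\ell2^\ell A_\ell\le768D_0.$$
By (17) and (18),
$$\sum_\ell\|\boldsymbol\omega^{(\ell)}\|\le3\sqrt{D_0}\sum_{j>j^*}(\rho^2m_j)^{-1/2}\le11\sqrt{D_0}.$$
Combining the tail, the head, the layers and the failure events gives $\mathbb E\|\hat{\boldsymbol g}-\bar{\boldsymbol g}\|^2\lesssim D_0$.

*7) The orthogonal version.* Inequalities (17) and steps 1–3 use neither $S\le1$ nor the actual mean of the fading. With $\rho$ replaced by $0$ in the design, there are no bands. At every SNR, the error is therefore
$$\lesssim\Phi_0(k_E^{-p}+k_W^{-p})\lesssim\Phi_0k^{-p}.$$
If $S>1$, then $k_E\ge k_W/\ln3$, so this error is $\lesssim\Phi_0k_W^{-p}$. This proves the bound on $D^*$ in the remaining case. ∎
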